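\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Let}{\coloneqq}
\newcommand{\T}{^\top}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\minimize}{minimize}
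\DeclareMathOperator*{\sbjto}{subject\,to}

\title[Nearest $\ell_2$-optimal dictionaries]{A Constant-Factor Characterization of Nearest Optimal Dictionaries for Least Squares Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The dictionaries with prescribed lengths that represent a random vector at the least average $\ell_2$-cost form a non-convex set. Their Gram matrices are the symmetric matrices with a given diagonal and a given spectrum. We study the problem of finding the member of this set that is nearest to an arbitrary target. The problem is NP-hard. We prove that a semidefinite program determines its value up to a universal constant, for every target, diagonal and spectrum and in every dimension, and we give a polynomial time algorithm that attains this factor. The main step is a rounding theorem: a matrix whose spectrum is majorized by $\lambda$ can be given the spectrum $\lambda$, with its diagonal unchanged, by a perturbation whose squared norm is at most a constant times the gain in squared norm. For tight frames we obtain a formula that gives, up to universal constants, the distance from any frame to the tight frames with prescribed lengths.
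\end{abstract}

\maketitle

\section{Introduction}

Consider two vectors in $\R^2$ with the Gram matrix
\[
\begin{pmatrix}1+g\cos\theta & g\sin\theta\\ g\sin\theta & 1-g\cos\theta\end{pmatrix},\qquad 0<g<1,
\]
whose eigenvalues are $1\pm g$. Suppose that the first squared length must be lowered by a small $\epsilon$, and the second raised by $\epsilon$, while the eigenvalues are kept. If $\theta=\pi/2$, the Gram matrix has to move by about $\sqrt2\,\epsilon$. If $\theta=0$, it has to move by $2\sqrt{g\epsilon}$. The size of the violation therefore does not determine even the order of the price of repairing it. The price depends on how the vectors are coupled, and on the spectral gap across which the repair takes place. With many vectors, both regimes can occur at once and at many scales.

Such repairs arise in dictionary design. Sheriff and Chatterjee \cite{SC} determined all the dictionaries of $K$ vectors in $\R^n$, with prescribed lengths, that minimize the mean squared norm of the coefficients representing a random vector. Their motivation was control, where the vectors are the columns of a reachability matrix and the cost is the control energy. The optimal dictionaries typically form a continuum. A designer who already has a dictionary, or a preferred pattern of inner products, will want the optimal dictionary that departs from it the least. By \cite{SC}, this amounts to finding the symmetric matrix with a prescribed diagonal and a prescribed spectrum that is nearest to a given matrix.

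The Schur--Horn theorem \cite{Horn} says when such matrices exist, and \cite{Chu,CFMPS} construct them. Alternating projection \cite{TDHS} searches for one from a given starting point, but without a guarantee relative to the nearest one. Chen and Li \cite{CL} proved that an admissible change of size $\epsilon$ in the spectrum can be absorbed by a perturbation of size $O(\sqrt\epsilon)$, with a constant that depends on the matrix.

The most studied case is that of equal lengths and a flat spectrum. The \emph{Paulsen problem} asks how far an $\epsilon$-nearly equal-norm Parseval frame can be from an exact one \cite{BC,CC}. The squared distance is $O(\epsilon n^{13/2})$ by \cite{KLLR} and $O(\epsilon n^2)$ by \cite{HM}. The optimal order $O(\epsilon n)$ was obtained in \cite{Ram} for a restricted range of parameters, and in \cite{Complex} for complex frames. For random frames the order is $\epsilon^2n$ \cite{KLR,BKN}. Each of these is an upper bound over a class of frames. As the example above shows, such a bound can exceed the distance of a particular frame by an arbitrarily large factor.

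In this article we determine the distance for each individual instance, up to a universal constant.
\begin{itemize}[leftmargin=*]
\item We prove a rounding theorem that strengthens Horn's theorem (Theorem \ref{t:round}). Its constant does not depend on the dimension, the spectrum or the diagonal.
\item We deduce that a semidefinite program gives the distance from any matrix to the optimal Gram matrices within a factor of $142$, and we attain this factor in polynomial time (Theorem \ref{t:main}). Computing the distance itself is NP-hard (Proposition \ref{p:hard}).
\item For tight frames we reduce the answer to a quadratic program over a cube (Theorem \ref{t:tight}). Both of the orders $\epsilon n$ and $\epsilon^2n$ can be read off from it.
\end{itemize}

The relaxation is a slice of the Schur--Horn orbitope \cite{SSS}. The rounding moves inside the faces of the orbitope, in the manner of discrepancy algorithms \cite{LM}, and is kept near its starting point by a penalty, as in Ekeland's principle \cite{Eke}. Second-order conditions were used to prove Grothendieck-type inequalities in \cite{MMMO}, and we borrow that idea as well. The difficulty here is that the faces are curved, with a curvature that is inversely proportional to the spectral gaps. Our main estimate, Proposition \ref{p:key}, sums this curvature over all the scales of the spectrum with only a constant loss.

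Section \ref{s:problem} formulates the problem and states the results. Section \ref{s:tools} sets up the tools and describes the rounding procedure. The main results are proved in Section \ref{s:main}, and the auxiliary ones in Section \ref{s:aux}.

\subsection*{Notations}
All matrices are real, and $K\ge2$. We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm on vectors, and for their Frobenius versions on matrices. The diagonal of $A$ is the vector $\diag A$, the diagonal matrix with entries $\xi$ is $\Diag\xi$, and $[A,B]\Let AB-BA$. The eigenvalues of a symmetric $A$, in non-increasing order, form the vector $\lambda(A)$. Prescribed spectra $\lambda\in\R^K$ are also non-increasing. We write $\alpha\prec\lambda$ if, for every $k$, the sum of the $k$ largest entries of $\alpha$ is at most $\lambda_1+\dots+\lambda_k$, with equality for $k=K$. Within the symmetric $K\times K$ matrices we define
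\[
\cC(\lambda)\Let\{G\mid\lambda(G)\prec\lambda\},\qquad
\cG(\lambda,\alpha)\Let\{G\mid\lambda(G)=\lambda,\ \diag G=\alpha\}.
\]

\section{The nearest $\ell_2$-optimal dictionary problem and its solution}\label{s:problem}

Let $V$ be a centered random vector in $\R^n$ with a positive definite covariance matrix $\Sigma$. Let $K\ge n$ and $\alpha_1\ge\dots\ge\alpha_K>0$. A dictionary is a matrix $D\in\R^{n\times K}$ of rank $n$. It is \emph{$\ell_2$-optimal} if it minimizes $\mathsf E\norm{D^+V}^2$, where $D^+$ is the pseudo-inverse, subject to $\diag(D\T D)=\alpha$. By \cite[Theorem 2.1]{SC}, a quadratic program yields numbers $\lambda_1\ge\dots\ge\lambda_n>0$ with the following property: a dictionary with these lengths is optimal if and only if $DD\T=\sum_{a\le n}\lambda_av_av_a\T$, where $(v_a)$ is some orthonormal eigenbasis of $\Sigma$ listed by non-increasing eigenvalues.

We extend $\lambda$ by zeros to $\R^K$. The Gram matrices of the optimal dictionaries are then exactly the members of $\cG(\lambda,\alpha)$. Indeed, a member with the spectral decomposition $\sum_a\lambda_au_au_a\T$ is the Gram matrix of
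\begin{equation}\label{e:dict}
D=\sum_{a\le n}\sqrt{\lambda_a}\,v_au_a\T.
\end{equation}
Given a symmetric target $B$, such as the Gram matrix of an existing dictionary, the \emph{nearest $\ell_2$-optimal dictionary problem} is
\begin{equation}\label{e:problem}
\begin{aligned}
&\minimize_{G}&&\norm{G-B}^2\\
&\sbjto&&\lambda(G)=\lambda,\quad\diag G=\alpha.
\end{aligned}
\end{equation}
We study it for arbitrary $\alpha\prec\lambda$ in $\R^K$, and denote its value by $p^*(B)$. Since $\norm G=\norm\lambda$ on the feasible set, the following problem is a relaxation:
\begin{equation}\label{e:sdp}
\begin{aligned}
&\minimize_{G}&&\norm\lambda^2+\norm B^2-2\ip BG\\
&\sbjto&&\lambda(G)\prec\lambda,\quad\diag G=\alpha.
\end{aligned}
\end{equation}
It is a semidefinite program, because $\cC(\lambda)$ is semidefinite representable \cite{SSS}. We denote its value by $q^*(B)$. We compare the two problems in two steps.
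\begin{enumerate}[label=(Step \Roman*),leftmargin=*,align=left,widest=II]
\item The target is itself feasible for \eqref{e:sdp}.
\item The target is arbitrary.
\end{enumerate}

\subsection{Step I: rounding a majorized spectrum}

\begin{theorem}\label{t:round}
Let $\lambda\in\R^K$ and $G_0\in\cC(\lambda)$. There exists a symmetric matrix $G$ such that
\[
\diag G=\diag G_0,\qquad\lambda(G)=\lambda,\qquad
\norm{G-G_0}^2\le2\cdot10^4\,\bigl(\norm\lambda^2-\norm{G_0}^2\bigr).
\]
\end{theorem}

If $G_0$ is diagonal, the existence of $G$ is Horn's theorem, and every such $G$ satisfies $\norm{G-G_0}^2=\norm\lambda^2-\norm{G_0}^2$. Theorem \ref{t:round} says that this Pythagorean relation survives, as an inequality with a constant, whatever the off-diagonal entries of $G_0$ are. One consequence is a converse of the Hoffman--Wielandt inequality with the diagonal held fixed.

\begin{corollary}\label{c:HW}
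Suppose that $\lambda(G_0)$ is obtained from $\lambda$ by averaging over disjoint groups of consecutive entries. Then
\[
\norm{\lambda-\lambda(G_0)}\le\dist\bigl(G_0,\cG(\lambda,\diag G_0)\bigr)\le142\,\norm{\lambda-\lambda(G_0)}.
\]
\end{corollary}

\subsection{Step II: an arbitrary target}

In the complexity bounds, an \emph{operation} is an arithmetic operation, square root or comparison of real numbers, a symmetric eigen-decomposition, or a matrix exponential.

\begin{theorem}\label{t:main}
Let $\alpha\prec\lambda$, and let $B$ be a symmetric $K\times K$ matrix.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item The value of \eqref{e:sdp} is
\[
q^*(B)=\norm{\diag B-\alpha}^2+\sup_{\xi\in\R^K}\Bigl(\norm{\lambda(B+\Diag\xi)-\lambda}^2-\norm{\diag B+\xi-\alpha}^2\Bigr).
\]
\item The value of \eqref{e:problem} satisfies
\begin{gather}
q^*(B)\le p^*(B)\le20001\,q^*(B),\label{e:mult}\\
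\sqrt{p^*(B)}\le\sqrt{q^*(B)}+85K^{1/4}(\lambda_1-\lambda_K).\label{e:add}
\end{gather}
\item Suppose, after shifting and scaling, that $\lambda\in[0,1]^K$, and let $0<\eta\le1$. Algorithm \ref{a:main} returns a matrix $\hat G$ with the spectrum $\lambda$ such that
\[
\dist\bigl(\hat G,\cG(\lambda,\alpha)\bigr)\le\eta,\qquad
\norm{\hat G-B}\le142\sqrt{q^*(B)}+\eta.
\]
The number of operations is polynomial in $K$, $1/\eta$ and $\log(2+\norm B)$.
\end{enumerate}
\end{theorem}

\begin{algorithm}[ht]
\caption{Computation of a nearly nearest $\ell_2$-optimal dictionary}\label{a:main}
\KwIn{$\lambda\in[0,1]^K$, $\alpha\prec\lambda$, a target $B$ and an accuracy $\eta$.}
\KwOut{The matrix $\hat G$ of Theorem \ref{t:main}; a dictionary follows from \eqref{e:dict}.}
\nl Set $\gamma\Let(\eta/(10^3K^2))^4$ and $\lambda^\gamma_a\Let\lambda_a+\gamma(\frac{K+1}2-a)$ for $a=1,\dots,K$.

\nl Find $G_0\in\cC(\lambda^\gamma)$ with $\diag G_0=\alpha$ that maximizes $\ip B{G_0}$ to within $\gamma$.

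\nl Run Algorithm \ref{a:round} on $(\gamma,\lambda^\gamma,G_0)$, and write its output as $\sum_a\mu_au_au_a\T$ with $\mu$ non-increasing and $(u_a)$ orthonormal.

\nl Return $\hat G\Let\sum_a\lambda_au_au_a\T$.
\end{algorithm}

\begin{remark}
Each $\xi$ in (i) gives a lower bound on $p^*(B)$, obtained by applying the Hoffman--Wielandt inequality after changing the diagonal of $B$. By \eqref{e:mult}, these bounds are the only obstructions, up to a constant. By \eqref{e:add}, they are asymptotically exact when the distance is much larger than $K^{1/4}(\lambda_1-\lambda_K)$. We have not optimized the constants, or the degree of the polynomial in (iii), which is large.
\end{remark}

\subsection{An example in $\R^2$}

Let $n=2$, $K=3$, $\lambda=(1,1,0)$ and $\alpha=(\frac23,\frac23,\frac23)$. Then $\cG(\lambda,\alpha)$ consists of the matrices $I-\frac13ss\T$ with $s\in\{\pm1\}^3$. Let $B=\frac13\one\one\T$, which is the Gram matrix of three equal vectors. The largest value of $\ip BG$ on $\cG(\lambda,\alpha)$ is $8/9$. In \eqref{e:sdp} it is $1$, attained at $\frac12(I+B)$. Hence $q^*(B)=1$ and $p^*(B)=11/9$, so the constant in \eqref{e:mult} cannot be $1$.

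\subsection{The uniform distribution and tight frames}

Let $V$ be uniform on the unit sphere, and suppose that $\sum_i\alpha_i=n$ and $\alpha_1\le1$. By \cite[Proposition 2.6]{SC}, the optimal dictionaries are the Parseval frames with the prescribed lengths:
\[
\cT(\alpha)\Let\{D\in\R^{n\times K}\mid DD\T=I,\ \diag(D\T D)=\alpha\}.
\]
In this case we can measure the distance between the dictionaries themselves.

\begin{theorem}\label{t:tight}
Let $D_0\in\R^{n\times K}$ be arbitrary. Write $D_0=(D_0D_0\T)^{1/2}E$ with $EE\T=I$, let $\Pi\Let E\T E$, and define
\begin{equation}\label{e:v}
v\Let\max_{\norm\xi_\infty\le1}\Bigl(\sum_i\xi_i(\Pi_{ii}-\alpha_i)-\sum_{i,j}\Pi_{ij}^2(\xi_i-\xi_j)^2\Bigr).
\end{equation}
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item We have
\[
\tfrac15\bigl(\norm{D_0-E}+\sqrt v\bigr)\le\dist(D_0,\cT(\alpha))\le700\bigl(\norm{D_0-E}+\sqrt v\bigr).
\]
\item For $0<\eta\le1$, a number of operations polynomial in $K$ and $1/\eta$ suffices to find a Parseval frame $\hat D$ with
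\[
\dist(\hat D,\cT(\alpha))\le\eta,\qquad\norm{\hat D-D_0}\le403\dist(D_0,\cT(\alpha))+\eta.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that the eigenvalues of $D_0D_0\T$ and the ratios $(D_0\T D_0)_{ii}/\alpha_i$ lie in $[1-\epsilon,1+\epsilon]$, with $\epsilon\le1/2$. Then $\norm{D_0-E}^2\le\epsilon^2n$ and $|\Pi_{ii}-\alpha_i|\le\epsilon(\Pi_{ii}+\alpha_i)$. Discarding the quadratic term in \eqref{e:v} gives $v\le2\epsilon n$, and hence a squared distance $O(\epsilon n)$. If the lengths are equal and the quadratic term is at least $c(n/K)\norm\xi^2$ for $\xi\perp\one$, then discarding the constraint gives $v=O(\epsilon^2n/c)$.
\end{remark}

Approximation cannot be avoided, even in this case.

\begin{proposition}\label{p:hard}
Let $K=n+1$, $\lambda=(1,\dots,1,0)$ and $\alpha=(n/K)\one$. Unless $\mathrm P=\mathrm{NP}$, neither $p^*(D_0\T D_0)$ nor $\dist(D_0,\cT(\alpha))^2$ can be computed to within $\eta$, for all $D_0\in\{0,1\}^{n\times K}$, in time polynomial in $K$ and $1/\eta$.
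\end{proposition}

\section{Mathematical tools and auxiliary results}\label{s:tools}

We use Weyl's perturbation inequalities and the Hoffman--Wielandt inequality $\norm{\lambda(A)-\lambda(A')}\le\norm{A-A'}$. We also use the facts that $\cC(\lambda)$ is compact and convex, and that
\begin{equation}\label{e:fan}
\max_{G\in\cC(\lambda)}\ip AG=\ip{\lambda}{\lambda(A)}
\end{equation}
for symmetric $A$; see \cite{Bhatia,SSS}.

\subsection{Blocks and transfers}\label{ss:blocks}

In Subsections \ref{ss:blocks}--\ref{ss:descent} we assume that
\begin{equation}\label{e:standing}
0<\gamma\le1,\qquad|\lambda_a|\le2,\qquad\lambda_a-\lambda_{a+1}\ge\gamma\quad\text{for all }a,
\end{equation}
and we set $\delta\Let\gamma^2/(40K^2)$. For $P\in\cC(\lambda)$ we fix a spectral decomposition $P=\sum_a\mu_au_au_a\T$ with $\mu=\lambda(P)$, and put $\Gamma\Let\sum_a\lambda_au_au_a\T$. The letters $a,b,c,e$ index eigenvectors, and we write $Y_{ce}\Let\ip{u_c}{Yu_e}$. The letter $i$ indexes coordinates.

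The \emph{slacks} and the \emph{deficiency} of $P$ are
\[
s_k\Let\sum_{a\le k}(\lambda_a-\mu_a)\ge0,\qquad\Delta(P)\Let\ip{\lambda}{\lambda-\mu}.
\]
Summation by parts gives $\ip{\mu}{\lambda-\mu}\ge0$, and therefore
\begin{equation}\label{e:Delta}
\norm{\lambda-\mu}^2\le\Delta(P)\le\norm\lambda^2-\norm P^2.
\end{equation}

An index $k<K$ is a \emph{cut} if $s_k<\delta$. Separating $k$ from $k+1$ at every cut divides $\{1,\dots,K\}$ into \emph{blocks}. Since the slacks are non-negative, we can scan $\lambda-\mu$ from left to right and cancel each negative entry against earlier positive entries. This produces numbers $t_{ab}\ge0$, for $a<b$, with
\[
\sum_bt_{ab}=(\lambda_a-\mu_a)_+,\qquad\sum_at_{ab}=(\mu_b-\lambda_b)_+.
\]
A pair $(a,b)$ with $t_{ab}\ge\delta$ is a \emph{transfer}, and its \emph{length} is $L_{ab}\Let\lambda_a-\lambda_b$. No index is the first member of one transfer and the second member of another. Sums over $(a,b)$ run over transfers.

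\begin{lemma}\label{l:transfers}
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item $\sum_{(a,b)}t_{ab}L_{ab}\ge\Delta(P)-\gamma^2/10$.
\item At every cut $k$ we have $\mu_k-\mu_{k+1}\ge\gamma/2$.
\item The two members of a transfer $(a,b)$ lie in one block, and
\[
\lambda_b+t_{ab}\le\mu_b\le\mu_a\le\lambda_a-t_{ab}.
\]
If $e$ is outside this block, then $\mu_e\ge\lambda_a$ or $\mu_e\le\lambda_b$.
\end{enumerate}
\end{lemma}

\subsection{Curves in $\cC(\lambda)$}

A symmetric matrix $Y$ is \emph{admissible} if $\sum_{c\in F}Y_{cc}=0$ for every block $F$. Let $Y^\circ$ be its block diagonal part in the basis $(u_c)$. Let $\Omega$ be the antisymmetric matrix with $\Omega_{ce}\Let Y_{ce}/(\mu_e-\mu_c)$ if $c$ and $e$ lie in different blocks, and $\Omega_{ce}\Let0$ otherwise. We define
\[
P_Y(\theta)\Let\exp(\theta\Omega)\,(P+\theta Y^\circ)\exp(-\theta\Omega),\qquad W_Y\Let\tfrac12P_Y''(0).
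\]
For $H=\sum_ch_cu_cu_c\T$, we define
\[
\kappa_H(Y)\Let\sum_{\substack{c<e\\\text{in different blocks}}}Y_{ce}^2\,\frac{|h_c-h_e|}{|\mu_c-\mu_e|}.
\]

\begin{lemma}\label{l:curve}
Let $Y$ be admissible. Then $P_Y'(0)=Y$ and $|\ip H{W_Y}|\le\kappa_H(Y)$. If $|\theta|\,\norm Y\le\delta/K$, then $P_Y(\theta)\in\cC(\lambda)$, and for every transfer $(a,b)$,
\[
\Delta(P_Y(\theta))\le\Delta(P)-\theta\ip\Gamma Y-\theta^2Y_{ab}^2.
\]
\end{lemma}

\subsection{Directions that preserve the diagonal}

To a transfer $(a,b)$ we attach the number $\ell\in2^{\mathbb Z}$ with $\ell\le L_{ab}<2\ell$, and the number $z\in\ell\mathbb Z$ with $\lambda_b<z\le\lambda_b+\ell$. The transfers with the same $(\ell,z)$ form a \emph{class} $Q$. Their intervals $[\lambda_b,\lambda_a]$ all contain $z$, so they all belong to one block.

Let $I_Q$ be the set of members of the transfers in $Q$. For $c\in I_Q$, let $\phi_c$ be the largest $t_{ab}$ among the transfers in $Q$ that contain $c$. By Lemma \ref{l:transfers}(iii), $\phi_c\le\ell$. For $(a,b)\in Q$ we set
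\[
\Phi\Let\sum_{c\in I_Q}\phi_cu_cu_c\T,\qquad\rho\Let\diag\Phi,\qquad
N^{ab}\Let\Diag\Bigl(\frac{u_a(i)u_b(i)}{\rho_i}\Bigr)_{i=1}^K,
\]
with the convention $0/0=0$, and
\begin{equation}\label{e:Z}
Z^{ab}\Let u_au_b\T+u_bu_a\T-N^{ab}\Phi-\Phi N^{ab}.
\end{equation}
The quantities $\ell,z,\phi,\Phi,\rho$ depend on the class, although the notation does not show it. By construction $\diag Z^{ab}=0$. Hence $\tr Z^{ab}=0$, and since $Z^{ab}_{ee}=0$ for $e\notin I_Q$, the matrix $Z^{ab}$ is admissible.

The next result is the main estimate. It says that if $H$ is nearly diagonal, then along one of these directions the gain in Lemma \ref{l:curve} exceeds the loss due to curvature.

\begin{proposition}\label{p:key}
Let $H=\sum_ch_cu_cu_c\T$, where $h-\lambda$ is constant on each block, and let $\xi\in\R^K$. Suppose that there is at least one transfer, and that
\[
\sum_{(a,b)}t_{ab}L_{ab}\ge1000\,\norm{H-\Diag\xi}^2.
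\]
Then there is a transfer $(a,b)$ for which $Z=Z^{ab}$ satisfies
\[
\norm Z\le3,\qquad Z_{ab}^2-\kappa_H(Z)\ge1/3.
\]
\end{proposition}

Its proof uses a comparison between matrices that are diagonal in two different bases.

\begin{lemma}\label{l:compare}
Let $\psi,\chi\in\R^K$ have non-negative entries. There is a matrix $A\succeq0$ with
\[
\sum_e\psi_eu_eu_e\T\preceq2\Diag\chi+2A,\qquad
\tr A\le\sum_{i,e:\ \psi_e>\chi_i}u_e(i)^2\,\psi_e.
\]
\end{lemma}

\subsection{An auxiliary optimization problem}\label{ss:descent}

Fix $G_0\in\cC(\lambda)$ and put $\Delta_0\Let\Delta(G_0)$. The rounding procedure decreases the function
\begin{equation}\label{e:J}
J(P)\Let2\sqrt{\Delta_0\Delta(P)}+10^{-4}\norm{P-G_0}^2+\frac{2\Delta_0}{\gamma^2}\norm{\diag(P-G_0)}^2
\end{equation}
on $\cC(\lambda)$. When $\Delta_0$ and $\Delta(P)$ are positive, we set
\[
\beta\Let\sqrt{\frac{\Delta(P)}{\Delta_0}},\qquad R\Let2\cdot10^{-4}\beta(P-G_0),\qquad\xi\Let\frac{4\beta\Delta_0}{\gamma^2}\diag(P-G_0).
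\]
Let $X$ be the orthogonal projection of $\Gamma-R-\Diag\xi$ onto the space of admissible matrices.

\begin{algorithm}[ht]
\caption{Rounding of a matrix in $\cC(\lambda)$}\label{a:round}
\KwIn{$\gamma$ and $\lambda$ satisfying \eqref{e:standing}, and $G_0\in\cC(\lambda)$.}
\KwOut{The matrix $P$ of Proposition \ref{p:descent}.}
\nl Set $P\Let G_0$.

\nl If $\Delta(P)\le\gamma^2$, return $P$.

\nl List the directions $\pm Z^{ab}$ of norm at most $3$, and also $X/\norm X$ if $X\ne0$.

\nl Starting from $\theta=\delta/(3K)$, halve $\theta$ until some listed direction $Y$ satisfies $J(P_Y(\theta))\le J(P)-\theta^2/10$.

\nl Replace $P$ by $P_Y(\theta)$ and go to line 2.
\end{algorithm}

\begin{proposition}\label{p:descent}
Algorithm \ref{a:round} stops after a number of operations that is polynomial in $K/\gamma$. Its output satisfies
\[
\norm{\lambda(P)-\lambda}\le\gamma,\qquad\norm{\diag(P-G_0)}\le\gamma,\qquad
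\norm{P-G_0}^2\le2\cdot10^4\bigl(\norm\lambda^2-\norm{G_0}^2\bigr).
\]
\end{proposition}

\subsection{An error bound for the relaxation}

The following crude estimate turns a small error in the diagonal into a small distance from $\cG(\lambda,\alpha)$. It does not require \eqref{e:standing}.

\begin{lemma}\label{l:error}
Let $\lambda\in[0,1]^K$, $\alpha\prec\lambda$ and $\tau>0$. If $\lambda(B)=\lambda$ and $\norm{\diag B-\alpha}_1\le\tau$, then $q^*(B)\le4K^{3/2}\sqrt\tau$.
\end{lemma}

\section{Proofs of the main results}\label{s:main}

\subsection{Proofs of Theorem \ref{t:round} and Corollary \ref{c:HW}}

Since $\tr G_0=\sum_a\lambda_a$, the statement of the theorem is invariant under adding a multiple of $I$. It is also invariant under scaling, so we may assume that $\lambda\in[0,1]^K$. For $0<\gamma\le1/K$, let $\lambda^\gamma$ be given by the formula in Algorithm \ref{a:main}. It satisfies \eqref{e:standing}, and
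\begin{equation}\label{e:margin}
\sum_{a\le k}(\lambda^\gamma_a-\lambda_a)=\frac{\gamma k(K-k)}2,
\end{equation}
so $G_0\in\cC(\lambda^\gamma)$. Proposition \ref{p:descent} provides a matrix for each $\gamma$. These matrices are bounded, and any limit point as $\gamma\to0$ has the required properties.

In the corollary, $\mu=\lambda(G_0)$ satisfies $\mu\prec\lambda$ and $\ip{\mu}{\lambda-\mu}=0$. Thus $\norm\lambda^2-\norm{G_0}^2=\norm{\lambda-\mu}^2$, which gives the upper bound. The lower bound is the Hoffman--Wielandt inequality.\qed

\subsection{Proof of Theorem \ref{t:main}}

(i) By the minimax theorem and \eqref{e:fan},
\begin{equation}\label{e:dual}
q^*(B)=\norm\lambda^2+\norm B^2-2\inf_{\xi\in\R^K}\bigl(\ip{\lambda}{\lambda(B+\Diag\xi)}-\ip\xi\alpha\bigr).
\end{equation}
Expanding the squares in (i) gives the same expression.

(ii) The inequality $q^*(B)\le p^*(B)$ holds because \eqref{e:sdp} is a relaxation. Let $G_0$ solve \eqref{e:sdp}. Then
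\begin{equation}\label{e:split}
q^*(B)=\norm{G_0-B}^2+\bigl(\norm\lambda^2-\norm{G_0}^2\bigr),
\end{equation}
and both terms are non-negative. By Theorem \ref{t:round},
\begin{equation}\label{e:triangle}
\sqrt{p^*(B)}\le\norm{G_0-B}+\sqrt{2\cdot10^4}\,\bigl(\norm\lambda^2-\norm{G_0}^2\bigr)^{1/2}.
\end{equation}
The Cauchy--Schwarz inequality now gives \eqref{e:mult}.

For \eqref{e:add} we use a dimension count of the type in \cite{Pataki}. Choose $G_0=\sum_a\mu_au_au_a\T$ to be an extreme point of the feasible set. Divide $\{1,\dots,K\}$ into groups at the indices where the slack is exactly zero. Suppose that a group $F$ has $m$ elements with $m(m+1)/2>K$. Then there is a nonzero symmetric $Y$ with $\diag Y=0$ whose range lies in the span of $(u_c)_{c\in F}$. Since $\tr Y=0$ and the slacks inside $F$ are positive, both $G_0\pm\theta Y$ are feasible for small $\theta$. This contradicts extremality, so $m\le\sqrt{2K}$.

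Let $L_F$ be the difference between the largest and the smallest $\lambda_c$ in $F$, and let $z$ be their average. The sums of $\lambda$ and $\mu$ over $F$ agree, so
\[
\sum_{c\in F}(\lambda_c^2-\mu_c^2)=\sum_{c\in F}\bigl((\lambda_c-z)^2-(\mu_c-z)^2\bigr)\le\tfrac14\sqrt{2K}\,L_F^2.
\]
Since $\sum_FL_F\le\lambda_1-\lambda_K$, the bound \eqref{e:add} follows from \eqref{e:split} and \eqref{e:triangle}.

(iii) By \eqref{e:margin} and Weyl's inequalities, the feasible set in line 2 contains the ball of radius $\gamma/(2K)$ about $\Diag\alpha$ in the affine space $\{\diag G=\alpha\}$. It lies in a ball of radius $4\sqrt K$, and an eigen-decomposition provides a separating hyperplane. The ellipsoid method \cite{GLS} therefore carries out line 2 within the stated bound. Proposition \ref{p:descent} covers line 3.

We have $\cC(\lambda)\subset\cC(\lambda^\gamma)$ and $\norm{\lambda^\gamma}^2\le\norm\lambda^2+2\gamma K^2$. Hence
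\[
\norm{G_0-B}^2+\bigl(\norm{\lambda^\gamma}^2-\norm{G_0}^2\bigr)\le q^*(B)+4\gamma K^2.
\]
As in (ii), the output $P$ of line 3 satisfies $\norm{P-B}\le142(\sqrt{q^*(B)}+2K\sqrt\gamma)$. Moreover,
\[
\norm{\hat G-P}=\norm{\lambda-\lambda(P)}\le\norm{\lambda-\lambda^\gamma}+\gamma\le2\gamma K^2.
\]
By the choice of $\gamma$, these inequalities give the bound on $\norm{\hat G-B}$. They also give $\norm{\diag\hat G-\alpha}_1\le3\gamma K^3$. Lemma \ref{l:error} and \eqref{e:mult}, with the target $\hat G$, now yield
\[
\dist\bigl(\hat G,\cG(\lambda,\alpha)\bigr)\le284K^{3/4}(3\gamma K^3)^{1/4}\le\eta.
\]
This proves (iii).\qed

\subsection{Proof of Theorem \ref{t:tight}}

Here $\lambda$ consists of $n$ ones and $K-n$ zeros. We abbreviate $d(\cdot)\Let\dist(\cdot,\cT(\alpha))$ and put $y\Let\diag\Pi-\alpha$.

\emph{Reduction to projections.} We argue as in \cite{CC}. If $D$ and $D'$ are Parseval frames and $c_j\in[0,1]$ are the singular values of $D'D\T$, then
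\begin{equation}\label{e:angles}
\min_{O\T O=I}\norm{OD-D'}^2=2\sum_j(1-c_j),\qquad\norm{D\T D-(D')\T D'}^2=2\sum_j(1-c_j^2).
\end{equation}
The polar factor $E$ is a Parseval frame nearest to $D_0$. Together with \eqref{e:angles}, this gives
\begin{equation}\label{e:reduce}
\norm{D_0-E}\le d(D_0),\qquad d(E)\le2d(D_0),\qquad d(E)^2\le p^*(\Pi)\le2d(E)^2.
\end{equation}
To prove (ii), run Algorithm \ref{a:main} with $B=\Pi$. Among the Parseval frames with the Gram matrix $\hat G$, let $\hat D$ be one nearest to $E$; it is found by a singular value decomposition. By \eqref{e:angles} and \eqref{e:reduce}, we have $d(\hat D)\le\eta$ and
\[
\norm{\hat D-E}\le\norm{\hat G-\Pi}\le142\cdot2\sqrt2\,d(D_0)+\eta.
\]
Assertion (ii) follows. By \eqref{e:reduce}, assertion (i) will follow from
\begin{equation}\label{e:vp}
\tfrac45v\le p^*(\Pi)\le695^2\,v.
\end{equation}

\emph{The lower bound in \eqref{e:vp}.} For $\Xi=\Diag\xi$, let $\tilde\Xi\Let\Pi\Xi(I-\Pi)+(I-\Pi)\Xi\Pi$. The quadratic term in \eqref{e:v} is $\cE(\xi)\Let\norm{[\Xi,\Pi]}^2=\norm{\tilde\Xi}^2$. For $G\in\cG(\lambda,\alpha)$,
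\[
\ip\xi y=\ip{\tilde\Xi}{\Pi-G}+\ip{\Xi}{\Pi(I-G)\Pi}-\ip{\Xi}{(I-\Pi)G(I-\Pi)}.
\]
The last two matrices are positive semidefinite, and each has trace $\frac12\norm{\Pi-G}^2$. For $\norm\xi_\infty\le1$ we obtain
\[
\ip\xi y\le\sqrt{\cE(\xi)}\,\norm{\Pi-G}+\norm{\Pi-G}^2\le\cE(\xi)+\tfrac54\norm{\Pi-G}^2.
\]

\emph{The upper bound in \eqref{e:vp}.} We first show that every orthogonal projection $\Pi$ of rank $n$ satisfies
\begin{equation}\label{e:l1}
q^*(\Pi)\le6\,\norm{\diag\Pi-\alpha}_1.
\end{equation}
Write $\pi_i=\Pi_{ii}$. Let $S$ and $S'$ be diagonal matrices with $S_{ii}=\sqrt{\alpha_i/\pi_i}$ if $\pi_i>\alpha_i$, and $S'_{ii}=\sqrt{(1-\alpha_i)/(1-\pi_i)}$ if $\pi_i<\alpha_i$. All their other diagonal entries are $1$. Put $M\Let(I-S\Pi S)^{1/2}$ and $G\Let I-S'M^2S'$. Then $0\preceq G\preceq I$ and $\diag G=\alpha$. So $G$ is feasible for \eqref{e:sdp}, and $q^*(\Pi)\le2\norm{MS'\Pi}^2$. Since the entries of $y$ sum to zero,
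\begin{align*}
\norm{M\Pi}^2&=n-\norm{\Pi S\Pi}^2\le2\tr\bigl(\Pi(I-S)\bigr)\le2\sum_i(\pi_i-\alpha_i)_+=\norm y_1,\\
\norm{M(I-S')}^2&=\sum_{i:\ \pi_i<\alpha_i}\bigl(\sqrt{1-\pi_i}-\sqrt{1-\alpha_i}\bigr)^2\le\tfrac12\norm y_1.
\end{align*}
The triangle inequality gives \eqref{e:l1}, because $2(1+2^{-1/2})^2<6$.

Now let $\xi$ attain the maximum in \eqref{e:v}. The gradient of the objective there is $y'\Let y-2\diag\tilde\Xi$, and optimality gives $\ip\xi{y'}=\norm{y'}_1$. Hence $v=\norm{y'}_1+\cE(\xi)$. Put $\Omega\Let2[\Pi,\Xi]$ and $\Pi'\Let\exp(\Omega)\Pi\exp(-\Omega)$. Then $[\Omega,\Pi]=-2\tilde\Xi$, so $\norm{\Pi'-\Pi}\le2\sqrt v$. By Taylor's formula, the trace norm of $\Pi'-\Pi-[\Omega,\Pi]$ is at most $\norm\Omega\,\norm{[\Omega,\Pi]}=4\cE(\xi)$. Consequently
\[
\norm{\diag\Pi'-\alpha}_1\le\norm{y'}_1+4\cE(\xi)\le4v.
\]
Applying \eqref{e:l1} and \eqref{e:mult} to $\Pi'$, we get $\sqrt{p^*(\Pi)}\le(2+\sqrt{24\cdot20001})\sqrt v\le695\sqrt v$.\qed

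\subsection{Proof of Proposition \ref{p:hard}}

It is NP-complete to decide whether the points of a finite set can be given signs so that each of a given list of four-element subsets has sum zero; this is a case of Schaefer's dichotomy theorem \cite{Sch}. Let $D_0$ be the incidence matrix of an instance, padded with zero rows and columns to the size $n\times(n+1)$. Either $D_0s=0$ for some $s\in\{\pm1\}^K$, or $\norm{D_0s}^2\ge4$ for all such $s$.

The set $\cG(\lambda,\alpha)$ consists of the matrices $I-ss\T/K$ with $s\in\{\pm1\}^K$. With $B=D_0\T D_0$, we therefore have
\begin{align*}
p^*(B)&=n+\norm B^2-2\tr B+\frac2K\min_s\norm{D_0s}^2,\\
\dist(D_0,\cT(\alpha))^2&=n+\norm{D_0}^2-2\max_s\tr\Bigl(D_0D_0\T-\frac1K(D_0s)(D_0s)\T\Bigr)^{1/2}.
\end{align*}
The two cases differ by at least $8/K$ in the first quantity. In the second, the rank-one term raises no eigenvalue of $D_0D_0\T$, and lowers their sum by $\norm{D_0s}^2/K$. It thus lowers the sum of their square roots by at least $\norm{D_0s}^2/(2K\norm{D_0})$, and the two cases differ by at least $4/(K\norm{D_0})\ge4/K^2$. The values that the two quantities take when $D_0s=0$ can be approximated in polynomial time. Hence the accuracy $\eta=K^{-2}$ in either quantity would decide the instance.\qed

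\section{Proofs of the auxiliary results}\label{s:aux}

\subsection{Proof of Lemma \ref{l:transfers}}

We have $\Delta(P)=\sum_{a<b}t_{ab}(\lambda_a-\lambda_b)$. The pairs with $t_{ab}<\delta$ contribute at most $4K^2\delta=\gamma^2/10$, which proves (i). At a cut $k$,
\begin{equation}\label{e:cut}
\mu_k=\lambda_k-s_k+s_{k-1}\ge\lambda_k-\delta,\qquad
\mu_{k+1}=\lambda_{k+1}-s_{k+1}+s_k\le\lambda_{k+1}+\delta.
\end{equation}
Since $\delta\le\gamma/4$, this proves (ii).

Next, $s_k=\sum_{a\le k<b}t_{ab}$, the sum being over all pairs. So no cut separates the members of a transfer. The displayed inequalities in (iii) follow from the definition of $t_{ab}$. If $e$ lies in an earlier block, there is a cut $k$ with $e\le k<a$, and \eqref{e:cut} gives $\mu_e\ge\lambda_k-\delta\ge\lambda_{k+1}\ge\lambda_a$. The case of a later block is symmetric.\qed

\subsection{Proof of Lemma \ref{l:curve}}

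We have $[\Omega,P]=Y-Y^\circ$. Hence $P_Y'(0)=Y$ and $W_Y=[\Omega,Y^\circ]+\frac12[\Omega,Y-Y^\circ]$. The diagonal blocks of $[\Omega,Y^\circ]$ vanish, so
\[
(W_Y)_{cc}=\sum_e\frac{Y_{ce}^2}{\mu_e-\mu_c},
\]
where $e$ runs over the indices outside the block of $c$. Multiplying by $h_c$, summing, and pairing $(c,e)$ with $(e,c)$, we get $|\ip H{W_Y}|\le\kappa_H(Y)$.

Let $|\theta|\,\norm Y\le\delta/K$. The matrix $P_Y(\theta)$ has the same spectrum as the block diagonal matrix $A\Let P+\theta Y^\circ$. The eigenvalues of each block move by at most $\delta/K$, so the blocks keep their order by Lemma \ref{l:transfers}(ii). By admissibility, the trace and the slacks at the cuts do not change. Every other slack is at least $\delta$ and changes by at most $\delta$. Thus $P_Y(\theta)\in\cC(\lambda)$.

Fix a transfer $(a,b)$, and let $d\Let A_{aa}-A_{bb}$ and $y\Let\theta Y_{ab}$. In the basis $(u_c)$, replace $u_a$ and $u_b$ by the eigenvectors of the compression of $A$ to their span, with the larger eigenvalue first. Applying \eqref{e:fan} to the matrix with the eigenvalues $\lambda$ in this basis gives
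\[
\ip{\lambda}{\lambda(A)}\ge\ip\lambda\mu+\theta\ip\Gamma Y+\tfrac12L_{ab}\bigl(\sqrt{d^2+4y^2}-d\bigr).
\]
By Lemma \ref{l:transfers}(iii),
\[
\sqrt{d^2+4y^2}+d\le2|d|+2|y|\le2(\mu_a-\mu_b)+6|\theta|\,\norm Y\le2(L_{ab}-2\delta)+3\delta\le2L_{ab}.
\]
Therefore $\frac12L_{ab}(\sqrt{d^2+4y^2}-d)\ge y^2$, which proves the last assertion.\qed

\subsection{Proof of Lemma \ref{l:compare}}

We use the standard representation $\min(x,x')=\int_0^\infty\one\{x>\tau\}\one\{x'>\tau\}\,d\tau$. For $y\in\R^K$, let $y^\tau$ have the entries $y_i\one\{\chi_i>\tau\}$. If $\psi_e>0$, then
\[
\sqrt{\psi_e}\,\ip{u_e}y=\frac1{\sqrt{\psi_e}}\int_0^{\psi_e}\ip{u_e}{y^\tau}\,d\tau+\ip{f_e}y,\qquad
f_e(i)\Let u_e(i)\,\frac{(\psi_e-\chi_i)_+}{\sqrt{\psi_e}}.
\]
By the Cauchy--Schwarz inequality, the square of the first term on the right is at most $\int_0^\infty\ip{u_e}{y^\tau}^2d\tau$. The sum of these integrals over $e$ is at most $\int_0^\infty\norm{y^\tau}^2d\tau=\sum_i\chi_iy_i^2$. Hence $A\Let\sum_{e:\,\psi_e>0}f_ef_e\T$ has both the required properties.\qed

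\subsection{Proof of Proposition \ref{p:key}}

Put $w_{ic}\Let u_c(i)^2$ and $x_{ic}\Let|h_c-\xi_i|$. Then
\[
r^2\Let\norm{H-\Diag\xi}^2=\sum_c\norm{(h_cI-\Diag\xi)u_c}^2=\sum_{i,c}w_{ic}x_{ic}^2.
\]
We bound the loss along each direction by two terms, and then show that the weighted sum of each term over all the transfers is $O(r^2)$.

\emph{A single transfer.} Fix a class $Q$ with the parameters $(\ell,z)$, lying in the block $F$. Let $h_Q$ be $z$ plus the constant value of $h-\lambda$ on $F$. For $c\in I_Q$, both $\lambda_c$ and $\mu_c$ are within $2\ell$ of $z$, and so $|h_c-h_Q|\le2\ell$. For $(a,b)\in Q$, write $N=N^{ab}$ and $Z=Z^{ab}$, and define
\[
\sigma_{ab}\Let\sum_i\frac{w_{ia}w_{ib}}{\rho_i},\qquad
m_{ab}\Let\sum_i\bigl(\ell+|\xi_i-h_Q|\bigr)\frac{w_{ia}w_{ib}}{\rho_i}\ \ge\ \ell\sigma_{ab}.
\]
Note that $\sigma_{ab}=\ip{u_a}{Nu_b}=\sum_{c\in I_Q}\phi_c\norm{Nu_c}^2$. Thus $Z_{ab}=1-(\phi_a+\phi_b)\sigma_{ab}$ and $\norm{N\Phi}^2\le\ell\sigma_{ab}$. It follows that
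\begin{equation}\label{e:gain}
Z_{ab}^2\ge1-4\ell\sigma_{ab},\qquad\norm Z\le\sqrt2+2\sqrt{\ell\sigma_{ab}}.
\end{equation}

The only entries of $Z$ between different blocks are $Z_{ce}=Z_{ec}=-\phi_c\ip{u_e}{Nu_c}$, with $c\in I_Q$ and $e\notin F$. For such $c$ and $e$, we have $|\mu_c-\mu_e|\ge\phi_c$, by Lemma \ref{l:transfers}(iii) applied to a transfer that attains $\phi_c$. We also have $|\mu_c-\mu_e|\ge|\mu_e-z|/3$ whenever $|\mu_e-z|\ge3\ell$. Hence
\[
\frac{\phi_c}{|\mu_c-\mu_e|}\le\omega_Q(e)\Let\min\Bigl(1,\frac{3\ell}{|\mu_e-z|}\Bigr).
\]
Define $\omega_Q(e)$ by this formula for every $e$, and let $A_Q$ be the matrix that Lemma \ref{l:compare} provides for
\[
\psi_e\Let\omega_Q(e)\,|h_e-h_Q|,\qquad\chi_i\Let2\bigl(\ell+|\xi_i-h_Q|\bigr).
\]
Since $|h_c-h_e|\le2\ell+|h_e-h_Q|$, we obtain
\[
\kappa_H(Z)\le2\ell\sigma_{ab}+\sum_{c\in I_Q}\phi_c\sum_e\psi_e\ip{u_e}{Nu_c}^2\le2\ell\sigma_{ab}+4m_{ab}+2m'_{ab},
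\]
where $m'_{ab}\Let\sum_{c\in I_Q}\phi_c\ip{Nu_c}{A_QNu_c}$. In particular,
\begin{equation}\label{e:loss}
4\ell\sigma_{ab}+\kappa_H(Z^{ab})\le10m_{ab}+2m'_{ab}.
\end{equation}

\emph{The sum of the terms $m_{ab}$.} For $(a,b)\in Q$ we have $h_b\le h_Q\le h_a$ and $h_a-h_b=L_{ab}\ge\ell$. So the larger of $x_{ia}$ and $x_{ib}$ is at least $\ell/2$, and it is at least $|\xi_i-h_Q|$. As $L_{ab}<2\ell$, this gives
\[
L_{ab}\bigl(\ell+|\xi_i-h_Q|\bigr)\le6\ell\sum_{c\in\{a,b\}}x_{ic}\one\{\ell\le2x_{ic}\}.
\]
For a fixed $a$, we have $\sum_{b:\,(a,b)\in Q}t_{ab}w_{ib}\le\sum_{b\in I_Q}\phi_bw_{ib}=\rho_i$. The same holds with the roles of $a$ and $b$ exchanged. Therefore
\[
\sum_{(a,b)\in Q}t_{ab}L_{ab}m_{ab}\le6\ell\sum_{c\in I_Q}\sum_iw_{ic}x_{ic}\one\{\ell\le2x_{ic}\}.
\]
For a given $\ell$, an index $c$ belongs to $I_Q$ for at most two classes. Indeed, $z\in(\lambda_c-2\ell,\lambda_c]$ if $c$ is a first member, and $z\in(\lambda_c,\lambda_c+\ell]$ if it is a second member. The powers of two that do not exceed $2x$ sum to at most $4x$. We conclude that
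\begin{equation}\label{e:first}
\sum_{(a,b)}t_{ab}L_{ab}m_{ab}\le48r^2.
\end{equation}

\emph{The sum of the terms $m'_{ab}$.} For $b,c\in I_Q$, let $M_{bc}\Let\Diag(u_b(i)u_c(i)/\rho_i)_i$. Then $N^{ab}u_c=M_{bc}u_a$. Using $t_{ab}\le\phi_b$ and $\sum_au_au_a\T=I$, we find that
\[
\sum_{(a,b)\in Q}\ \sum_{c\in I_Q}t_{ab}\phi_c\,(N^{ab}u_c)(N^{ab}u_c)\T\preceq\sum_{b,c\in I_Q}\phi_b\phi_cM_{bc}^2\preceq I.
\]
Taking the inner product with $A_Q$ gives
\begin{equation}\label{e:cov}
\sum_{(a,b)\in Q}t_{ab}L_{ab}m'_{ab}\le2\ell\tr A_Q.
\end{equation}
If $\psi_e>\chi_i$, then $|h_e-h_Q|>2|\xi_i-h_Q|$, and hence $x_{ie}\ge\frac12|h_e-h_Q|$. In that case $2\ell<\psi_e\le2\omega_Q(e)x_{ie}$. Lemma \ref{l:compare} therefore yields
\begin{equation}\label{e:trace}
2\ell\tr A_Q\le4\sum_{i,e}w_{ie}x_{ie}\;\ell\,\omega_Q(e)\one\{\omega_Q(e)x_{ie}>\ell\}.
\end{equation}

We fix $i$ and $e$, write $x=x_{ie}$, and sum over the classes. Only the scales $\ell<x$ contribute. The function $\tau\mapsto\min(1,3/|\tau|)\one\{|\tau|<3x/\ell\}$ is unimodal, with maximum $1$ and integral $6+6\ln(x/\ell)$. So its sum over any translate of $\mathbb Z$ is at most $7+6\ln(x/\ell)$. This bounds the sum of $\omega_Q(e)\one\{\omega_Q(e)x>\ell\}$ over $z\in\ell\mathbb Z$. The function $\ell\mapsto\ell(7+6\ln(x/\ell))$ is increasing on $(0,x]$, and hence
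\[
\sum_Q\ell\,\omega_Q(e)\one\{\omega_Q(e)x>\ell\}\le x\sum_{j\ge0}2^{-j}(7+6j\ln2)\le23x.
\]
With \eqref{e:cov} and \eqref{e:trace}, this gives
\begin{equation}\label{e:second}
\sum_{(a,b)}t_{ab}L_{ab}m'_{ab}\le92r^2.
\end{equation}

\emph{Conclusion.} By \eqref{e:loss}, \eqref{e:first}, \eqref{e:second} and the hypothesis,
\[
\sum_{(a,b)}t_{ab}L_{ab}\bigl(4\ell\sigma_{ab}+\kappa_H(Z^{ab})\bigr)\le664r^2\le\frac23\sum_{(a,b)}t_{ab}L_{ab}.
\]
So some transfer satisfies $4\ell\sigma_{ab}+\kappa_H(Z^{ab})\le2/3$. By \eqref{e:gain}, it has the required properties.\qed

\subsection{Proof of Proposition \ref{p:descent}}

If $\Delta_0\le\gamma^2$, the output is $G_0$ and \eqref{e:Delta} suffices. So let $\Delta_0>\gamma^2$. Every iterate lies in $\cC(\lambda)$ by Lemma \ref{l:curve}, and satisfies $J(P)\le J(G_0)=2\Delta_0$. The three terms of \eqref{e:J} are non-negative, so
\begin{equation}\label{e:invariant}
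\beta\le1,\qquad\norm{P-G_0}^2\le2\cdot10^4\Delta_0,\qquad\norm{\diag(P-G_0)}\le\gamma.
\end{equation}
Together with \eqref{e:Delta}, this proves the assertions about the output. It remains to show that line 4 accepts a step that is not too small whenever $\Delta\Let\Delta(P)>\gamma^2$.

The matrix $\Gamma-R-\Diag\xi-X$ is orthogonal to all admissible matrices. It is therefore block diagonal, and scalar on each block. Hence
\[
H\Let R+\Diag\xi+X
\]
has the form required in Proposition \ref{p:key}. By \eqref{e:invariant} and Lemma \ref{l:transfers}(i),
\begin{equation}\label{e:Rsmall}
\norm R^2\le8\cdot10^{-4}\Delta,\qquad\sum_{(a,b)}t_{ab}L_{ab}\ge0.9\,\Delta.
\end{equation}
In particular, there is at least one transfer.

Let $Y$ be admissible with $\norm Y\le3$, let $(a,b)$ be a transfer, and let $0\le\theta\le\delta/(3K)$. By concavity of the square root, $\beta$ times the change in the first term of $J$ is at most $\Delta(P_Y(\theta))-\Delta$. We bound this by Lemma \ref{l:curve}, and we expand the other two terms by Taylor's formula. Since $R+\Diag\xi=H-X$ is $\beta$ times their gradient, the result is
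\begin{multline}\label{e:taylor}
\beta\bigl(J(P_Y(\theta))-J(P)\bigr)\le-\theta\ip XY+\Lambda\theta^3\\
+\theta^2\Bigl(\ip{H-X}{W_Y}-Y_{ab}^2+10^{-4}\norm Y^2+\frac{2\Delta_0}{\gamma^2}\norm{\diag Y}^2\Bigr).
\end{multline}
Here $\Lambda$ can be taken to be a fixed power of $K/\gamma$. Indeed, $\Delta_0\le4K$, the norms of $P$ and $G_0$ are at most $2\sqrt K$, and $\norm\Omega\le6/\gamma$ by Lemma \ref{l:transfers}(ii). For the same reasons we may enlarge this power so that $\Lambda\ge100/\gamma$, and so that $\Lambda$ bounds both $\norm{W_Y}$ and the coefficient of $\theta^2$. Suppose now that $\theta\le1/(40\Lambda^2)$ as well.

\begin{itemize}[leftmargin=*]
\item \textbf{Case 1:} $\norm X\ge1/(10\Lambda)$. For $Y=X/\norm X$, the right side of \eqref{e:taylor} is at most
\[
-\frac{\theta}{10\Lambda}+2\Lambda\theta^2\le-2\Lambda\theta^2\le-\frac{\theta^2}{10}.
\]
\item \textbf{Case 2:} $\norm X<1/(10\Lambda)$. Then $\norm X\le10^{-3}\sqrt\Delta$, and \eqref{e:Rsmall} gives
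\[
1000\,\norm{H-\Diag\xi}^2\le1000\bigl(\norm R+\norm X\bigr)^2\le0.86\,\Delta\le\sum_{(a,b)}t_{ab}L_{ab}.
\]
Take the transfer given by Proposition \ref{p:key}, and let $Y=\pm Z^{ab}$, with the sign chosen so that $\ip XY\ge0$. We have $\diag Y=0$, and Lemma \ref{l:curve} gives $\ip H{W_Y}-Y_{ab}^2\le-1/3$. The right side of \eqref{e:taylor} is thus at most
\[
\theta^2\Bigl(-\frac13+\frac1{10}+9\cdot10^{-4}+\Lambda\theta\Bigr)\le-\frac{\theta^2}{10}.
\]
\end{itemize}

Since $0<\beta\le1$, in both cases a listed direction passes the test in line 4. So the accepted step is at least $\theta_0\Let\min\bigl(\delta/(3K),1/(80\Lambda^2)\bigr)$, and it decreases $J$ by at least $\theta_0^2/10$. As $0\le J\le8K$ along the iterates, there are at most $80K/\theta_0^2$ iterations. Each of them examines $O(K^2)$ directions and $O(\log(K/\gamma))$ step sizes, which gives the bound on the number of operations.\qed

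\end{document}
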